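\documentclass[10pt]{article}
\usepackage[textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\cls{\mathcal{C}}
\newcommand\pa{\operatorname{pa}}
\newcommand\ch{\operatorname{ch}}
\newcommand\id{\operatorname{id}}
\newcommand\clip{\operatorname{clip}}
\newcommand\sign{\operatorname{sign}}
\newcommand\eqd{\overset{\mathrm{law}}{=}}
\newcommand\ii{\mathrm{i}}

\title{\textbf{Saturating Cyclic Causal Models of Bounded Degree Are Identifiable from a Constant Number of Noisy Linear Measurements}}
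\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that learn a nonlinear causal model on $d$ variables from noisy linear measurements usually require at least $d$ measurements per sample, and often an intervention on every variable. We show that sparse saturating systems need neither. We consider additive noise models, possibly cyclic, with a unique equilibrium, no self-loops, in-degree at most $k\ge2$ and out-degree at most $m$. The mechanisms are arbitrary continuous functions that stop responding to each input beyond some unknown level. The exogenous noises are independent, light-tailed and of full support, with unknown laws. The measurement matrix is known, and the measurement noise may be Gaussian with any unknown covariance. We prove that if every $km+1$ columns of the matrix are linearly independent, then the observational distribution determines the graph exactly, and the mechanisms up to a shift of origin. For $d>2m$ this condition is also necessary. The minimum number of measurements is then exactly $\min\{d,km+1\}$. For a fixed Lipschitz model, $3k+2m+1$ random measurements suffice. A larger bound, still independent of $d$, holds for contractive $\tanh$ networks with Gaussian noise and known exogenous variances. All results concern population identifiability.
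\end{abstract}

\section{Introduction}

The variables of a large causal system are often too numerous to be recorded one by one. A pooled assay or a sensor array instead reports a vector $Y=AX+\varepsilon$ of $p$ noisy linear combinations of the $d$ system variables. The system may be nonlinear and may contain feedback loops. Before building such an instrument, one would like to know how large $p$ must be for the causal graph to be recoverable at all.

The available answers fall into two groups. For Gaussian models, sparse structure can be recovered with $p<d$ \citep{dasarathy2015,zhang2022,sethuraman2022}. However, a centered Gaussian $Y$ carries only $p(p+1)/2$ parameters, so even the edge weights of a chain require $p$ to grow like $\sqrt d$. For nonlinear cyclic models, the RECLAIM framework of \citet{reclaim} recovers the graph up to interventional Markov equivalence. It needs an intervention of known variance on every node. It also needs $A$ to have full column rank, and it sets aside the case $p<d$ as ill-posed.

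There is good reason to expect trouble when $p<d$. The law of $Y$ involves the characteristic function of $X$ only on a proper subspace, while the unknown mechanisms and noise laws are infinite-dimensional. Moreover, $X$ itself is not sparse, so it cannot be reconstructed sample by sample.

We show that the problem is nevertheless identifiable for saturating mechanisms, with a number of measurements that depends only on the degrees of the graph. For example, take a saturating network in which each node has at most three parents and three children. Under the assumptions of Section~\ref{sec:setup}, ten measurements identify it from observational data, however many nodes it has. With ten or more nodes, no nine measurements identify all such networks. The proof uses the tails of $Y$ to extract information about interventions that were never performed.

\subsection{Related Works}

\paragraph{Cyclic causal discovery.}
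Linear cyclic models have been studied through non-Gaussianity \citep{lacerda2008,dai2026} and through interventions \citep{hyttinen2012}. \citet{mooij2011} proved generic identifiability of the graph for nonlinear cyclic models with two directly observed variables and Gaussian noise. \citet{sethuraman2023} fit nonlinear cyclic models to interventional data. Our setting is the linear measurement system of \citet{reclaim}, which is the closest earlier work.

\paragraph{Causal discovery from indirect measurements.}
\citet{zhang2017} and \citet{saeed2020} treat acyclic models with one noisy reading per variable. \citet{welch2024} identify the layers of an acyclic nonlinear Gaussian model from observational data. Their linear mixing is unknown, but it is injective and noiseless. Overcomplete independent component analysis allows more sources than sensors \citep{wang2024}, but the sources are independent and enter linearly.

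\paragraph{Compressed measurements.}
\citet{dasarathy2015} recover sparse covariance matrices from sketches, and \citet{sethuraman2022} apply this approach to linear Gaussian causal graphs. \citet{zhang2022} recover Gaussian graphical models from order $d^{0.8}$ measurements. Their nonparanormal method needs $p>d$, and they ask whether compression is possible there. Our nonparametric class differs from theirs. We know of no earlier result that identifies a nonparametric causal model from one observational distribution with a number of measurements independent of $d$.

\paragraph{Borrowed tools.}
Our condition on $A$ has the form of the spark condition of \citet{donoho2003}. We remove unknown noise laws with an asymptotic version of the differencing argument behind the Darmois--Skitovich theorem \citep{kagan1973}. We also use a classical uniqueness property of functions of exponential type \citep{boas1954}, and the dimension count used in generic embedding theorems \citep{sauer1991}.

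\subsection{Contributions}

Let $k\ge2$ and $m\ge1$ bound the in-degree and the out-degree, and let $A$ be known. The first three results concern the saturating models of Section~\ref{sec:setup}.
\begin{itemize}
\item If every $km+1$ columns of $A$ are independent, the law of $Y$ determines the graph, the mechanisms up to a shift, and the noise law of every node that has a child (Theorem~\ref{thm:main}). No faithfulness or genericity is assumed.
\item For $d>2m$, every matrix that violates this condition confuses two different graphs (Theorem~\ref{thm:lower}).
\item For a fixed Lipschitz model, almost every matrix with $3k+2m+1$ rows suffices, and the order $k+m$ is optimal (Theorem~\ref{thm:random}).
\item Contractive networks that saturate only exponentially fast, such as $\tanh$ networks, are identified by $O((k+m)m^3)$ measurements when the noise is Gaussian and the exogenous variances are known (Theorem~\ref{thm:tanh}).
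\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} defines the model class. Section~\ref{sec:results} states the results and outlines the arguments, and Section~\ref{sec:discussion} discusses their limits. Complete proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

\subsection{Structural Causal Model}

The latent vector $X\in\R^d$ is the equilibrium of
\begin{equation}\label{eq:scm}
X=f(X)+Z .
\end{equation}
The causal graph has an edge $j\to i$ exactly when $f_i$ depends on $x_j$. We write $\pa(i)$ and $\ch(i)$ for the parents and children of $i$. Directed cycles are allowed.

\begin{assume}[Sparse and solvable]\label{as:solve}
The map $f$ is continuous, $f_i$ does not depend on $x_i$, and $\id-f$ is a bijection. Every node has at most $k$ parents and at most $m$ children.
\end{assume}

Let $\clip_R$ truncate each coordinate of a vector to $[-R,R]$.

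\begin{assume}[Saturation]\label{as:sat}
There is an $R<\infty$ with $f=f\circ\clip_R$.
\end{assume}

The level $R$ is unknown and may be arbitrarily large. Inside the box $[-R,R]^d$ no functional form is imposed. In particular, every contraction $f$ agrees on this box with the saturating contraction $f\circ\clip_R$.

\subsection{Measurement System}

We observe
\begin{equation}\label{eq:meas}
Y=AX+\varepsilon\in\R^p,
\end{equation}
where $A$ is a known matrix with columns $a_1,\dots,a_d$. We call $A$ \emph{$r$-independent} if every set of at most $r$ of its columns is linearly independent. Such matrices exist exactly when $p\ge\min\{d,r\}$, and then almost every matrix is one. A random variable is \emph{light-tailed} if its moment generating function is finite everywhere.

\begin{assume}[Noise]\label{as:noise}
The variables $Z_1,\dots,Z_d$ are independent, centered and light-tailed, and each has support $\R$. The measurement noise is a finite sum $\varepsilon=\varepsilon_0+\sum_l W_lb_l$. Here $\varepsilon_0$ is a centered Gaussian vector, the $W_l$ are centered light-tailed scalars, and no $b_l\in\R^p$ is a multiple of a column of $A$. The variables $Z,\varepsilon_0,W_1,W_2,\dots$ are mutually independent.
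\end{assume}

All the laws and directions in this assumption are unknown. It covers Gaussian measurement noise with any covariance, including zero. It also covers independent non-Gaussian light-tailed sensor noises, provided that each column of $A$ has at least two nonzero entries. We write $\cls(k,m)$ for the class of models satisfying Assumptions~\ref{as:solve}--\ref{as:noise}. Primes always refer to a second model.

One ambiguity cannot be avoided. For $c\in\ker A$, the vector $X+c$ satisfies \eqref{eq:scm} with mechanism $f(x-c)+c$ and produces the same $Y$. We call this model a \emph{shift} of the original one. A shift changes only the origins of the latent scales, and it preserves the graph and the class.

\medskip\noindent
\textbf{Goal.} Characterize the matrices $A$ for which the observational law of $Y$ determines the graph, and the mechanisms up to a shift, throughout $\cls(k,m)$.

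\section{Identifiability from Compressed Measurements}\label{sec:results}

We first show that the law of $Y$ carries information about certain intervened systems. We then use these systems to find the exact threshold. Finally, we treat random matrices and smoothly saturating networks.

\subsection{Virtual Interventions}

Let $\sigma\in\{-1,0,1\}^d$ be a sign vector with zero set $S$. We regard $\R^S$ as a coordinate subspace of $\R^d$. For $x\in\R^S$, define
\[
f^\sigma(x)=f(x+R\sigma)\in\R^d,\qquad
\Gamma^\sigma(x)=\big(x,\,f^\sigma_{S^c}(x)\big)\in\R^d .
\]
These functions do not change if $R$ is increased. If $S$ is empty, $f^\sigma$ is a constant vector. Let $X^\sigma$ solve
\begin{equation}\label{eq:face}
X^\sigma=f^\sigma_S(X^\sigma)+Z_S .
\end{equation}
This is the system obtained by clamping every node outside $S$ at a saturating value. Appendix~\ref{app:virtual} shows that $X^\sigma$ is well defined and has support $\R^S$. The vector $\Gamma^\sigma(X^\sigma)$ lists the free nodes, together with the signals arriving at the clamped ones.

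We call $\sigma$ \emph{reachable} if $\sigma=\sign(A^\top t)$ for some $t\in\R^p$. Put $M_j(u)=\E e^{uZ_j}$.

\begin{prop}\label{prop:virtual}
Let $A$ be $(2m+1)$-independent, and let two models in $\cls(k,m)$ give the same law of $Y$. Then $P_j=\log M_j-\log M_j'$ is a polynomial for every $j$. Moreover, the second model can be shifted so that the following hold for every reachable $\sigma$.
\begin{enumerate}
\item[(i)] If $\sigma$ has no zeros, then $f^\sigma=f'^\sigma$.
\item[(ii)] Let $T=\{j\in S:P_j\ne0\}$, and let $\tilde Z,\tilde Z'$ be independent copies of $Z,Z'$. Then
\begin{equation}\label{eq:virtual}
A\big(\Gamma^\sigma(X^\sigma)+\tilde Z'_T\big)\eqd A\big(\Gamma'^\sigma(X'^\sigma)+\tilde Z_T\big).
\end{equation}
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:virtual}. Reweighting the data by $e^{s\,t\cdot Y}$ with $s\to\infty$ pushes every node outside $S$ into saturation. It also distorts the nodes in $S$, so taking a limit is not enough. However, the error of the saturated approximation decays faster than every exponential in $s$, while the distortion is of exponential type in $s$. This forces an exact identity, which we evaluate at $s=0$. The measurement noise and the $d-|S|$ other exogenous noises are absent from \eqref{eq:virtual}. This is why $d$ plays no role below.

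\subsection{The Exact Measurement Threshold}

\begin{theorem}[Sufficiency]\label{thm:main}
Let $k\ge2$ and $m\ge1$, and let $A$ be $(km+1)$-independent. If two models in $\cls(k,m)$ give the same law of $Y$, then:
\begin{enumerate}
\item[(i)] they have the same causal graph;
\item[(ii)] there is a $c\in\ker A$ with $f'(x)=f(x-c)+c$ for all $x$;
\item[(iii)] $Z_j\eqd Z_j'$ for every node $j$ that has a child.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
We show that $f^\sigma=f'^\sigma$ by induction on $|S|\le k$. By the induction hypothesis, the two functions agree on the boundary of $[-R,R]^S$. They can therefore differ only in components that depend on all of $S$. Counting children then shows that \eqref{eq:virtual} involves at most $km+2$ columns of $A$, so at most one direction is lost. Motion along that direction would be a monotone map preserving a probability measure, and must be trivial. A growth argument handles the case of different noise laws. Taking $S=\pa(i)$ recovers $f_i$. The full proof is in Appendix~\ref{app:main}.
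\end{proof}

This describes all the information in the data. Let $L$ be the set of childless nodes. Then $Y$ is the sum of $AZ_L+\varepsilon$ and an independent vector whose law is fixed by (ii) and (iii). Two models therefore give the same law of $Y$ exactly when (ii) and (iii) hold and $AZ_L+\varepsilon\eqd AZ'_L+\varepsilon'$.

\begin{theorem}[Necessity]\label{thm:lower}
Let $k\ge2$, $m\ge1$ and $d>2m$. If $A$ is not $(km+1)$-independent, then two models in $\cls(k,m)$ with different graphs give the same law of $AX$. Both can be taken acyclic, with $C^\infty$ mechanisms and standard Gaussian exogenous noise.
\end{theorem}

The construction is in Appendix~\ref{app:lower}. It explains the product $km$: each of the $k$ parents of a node can be masked by its $m-1$ other children. Together, the two theorems show that for $d>2m$ \emph{the smallest number of measurements that identifies the graph throughout $\cls(k,m)$ is exactly $\min\{d,km+1\}$.}

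\subsection{Random Measurement Matrices}

The models in Theorem~\ref{thm:lower} are tailored to $A$. If the true model is fixed before $A$ is drawn, the product of the degrees becomes a sum.

\begin{theorem}\label{thm:random}
Let $f$ be Lipschitz and satisfy Assumptions~\ref{as:solve} and~\ref{as:sat}, and let $p\ge3k+2m+1$. For almost every $A\in\R^{p\times d}$, conclusions (i)--(iii) of Theorem~\ref{thm:main} hold for any two models in $\cls(k,m)$ that give the same law of $Y$ and of which the first has mechanism $f$. Conversely, if $p<\max\{k,m\}<d$, there is such an $f$ for which this fails for every $A$.
\end{theorem}

The competing model may still depend on $A$. The proof is in Appendix~\ref{app:random}.

\subsection{Smoothly Saturating Networks}

The simulations of \citet{reclaim} use $f(x)=\tanh(W^\top x)$, which does not satisfy Assumption~\ref{as:sat}. The next class includes these mechanisms. It also includes contractive networks of any depth whose first layer consists of $\tanh$ or logistic units.

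\begin{assume}[Exponential saturation]\label{as:tanh}
The map $f$ is a contraction in the Euclidean norm. Each component has the form
\[
f_i(x)=G_i\big(\phi_{i1}(w_{i1}\cdot x),\dots,\phi_{in_i}(w_{in_i}\cdot x)\big),
\]
where $G_i$ is Lipschitz and each $\phi_{il}$ is continuous and converges exponentially fast to finite limits at $\pm\infty$. Further, $Z\sim\mathcal N(0,D)$ with $D$ positive and diagonal, and $\varepsilon$ is centered Gaussian and independent of $Z$.
\end{assume}

\begin{theorem}\label{thm:tanh}
Let $A$ be $r$-independent, with $r=(2k+2m+1)(2m+1)^3$. Suppose that two models satisfy Assumptions~\ref{as:solve} and~\ref{as:tanh} with the same $D$ and give the same law of $Y$. Then they have the same graph and the same measurement noise covariance, and $f'(x)=f(x-c)+c$ for some $c\in\ker A$.
\end{theorem}

The weights, the activations and the functions $G_i$ are all unknown. The exact identity \eqref{eq:virtual} is no longer available, so the proof in Appendix~\ref{app:tanh} takes another route. It surrounds a node with two generations of free descendants, which weaken the distortion enough for an approximate deconvolution.

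Some knowledge of $D$ is needed to identify these mechanisms. Let $X_1,X_2$ be roots, put $U=w_1X_1+w_2X_2$ with $w_1w_2\ne0$ and $|w|<1$, and let $X_3=\tanh U+Z_3$. Write $D_0$ for the covariance of the roots. Then $(X_1,X_2)$ equals $UD_0w/(w^\top D_0w)$ plus an independent Gaussian vector. Take $w'\neq w$ near $w$ with $(w'-w)\cdot D_0w=0$, and take the diagonal matrix $D_0'$ with $D_0'w'=D_0w$. Only the covariance of the independent Gaussian vector changes, and a positive definite measurement noise covariance can absorb that change.

\subsection{Exact Recovery by Likelihood Maximization}

\begin{corollary}
Let $A$ be $(km+1)$-independent. Consider the models in $\cls(k,m)$ for which $\varepsilon_0$ is nondegenerate, and suppose that one of them generates the data. Every such model that maximizes the expected observational log-likelihood has the true graph.
\end{corollary}

\begin{proof}
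The true density of $Y$ is bounded and has finite variance, so its entropy is finite. By Gibbs' inequality, every maximizer gives the true law of $Y$. Theorem~\ref{thm:main} applies.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

For saturating additive noise models, the number of measurements needed for identification is set by the degrees of the graph and does not grow with its size. The threshold $km+1$ is exact. Feedback and unknown noise laws do not raise it, since the lower bound already holds for acyclic models with known Gaussian noise.

The main limitation is statistical. Our arguments use the exact law of $Y$, including its far tails. They give no sample complexity bound and no efficient algorithm, and we expect the sample size to grow rapidly with $d$ when $p$ is held fixed. The matrix $A$ and the degree bounds must be known. Theorem~\ref{thm:tanh} also needs known exogenous variances, and we do not claim that its bound is sharp. The trade-off between sensors and samples, and the threshold when real interventions are available, remain open.

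\appendix

\section{Proof of Proposition~\ref{prop:virtual}}\label{app:virtual}

A function of $s$ is \emph{negligible} if it is $O(e^{-\lambda s})$ as $s\to+\infty$ for every $\lambda>0$. We write $\Delta_hL(u)=L(u+h)-L(u)$. The letter $K$ denotes constants that do not depend on $s$.

\subsection{Three Lemmas}

\begin{lemma}\label{lem:type}
Let $\kappa$ be a finite signed measure on a compact interval $I$. If $h(s)=\int e^{su}\kappa(du)$ is negligible, then $h(0)=0$.
\end{lemma}

\begin{proof}
The function $\hat h(\zeta)=\int_0^\infty e^{-\zeta s}h(s)\,ds$ is entire. It equals $\int(\zeta-u)^{-1}\kappa(du)$ when $\operatorname{Re}\zeta$ is large, and hence for all $\zeta\notin I$. So it tends to zero at infinity, and it vanishes by Liouville's theorem. Finally, $h(0)=\lim_{\zeta\to\infty}\zeta\hat h(\zeta)=0$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $L:\R\to\R$ be continuous, and let $n\ge0$. If $\Delta_{h_1}\cdots\Delta_{h_n}L$ is negligible for all $h_1,\dots,h_n\in\R$, then $L$ is a polynomial plus a negligible function.
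\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=0$ is trivial. For $n\ge1$, the induction hypothesis shows that each $\Delta_hL$ is a polynomial plus a negligible function. After subtracting a polynomial from $L$, we may assume that $\Delta_1L$ is negligible. Then
\[
L_\infty(u)=L(u)+\sum_{i\ge0}\Delta_1L(u+i)
\]
is continuous and $1$-periodic, and $L-L_\infty$ is negligible. Each $\Delta_hL_\infty$ is periodic and is a polynomial plus a negligible function, so it is constant. Its mean over a period is zero, so it vanishes. Thus $L_\infty$ is constant.
\end{proof}

Put $F=f\circ(\id-f)^{-1}$. This map is bounded, and $X=Z+F(Z)$. Let $R_1=R+\sup|f|$. Fix $\sigma$ with zero set $S$, and suppose that
\begin{equation}\label{eq:good}
\sigma_jz_j\ge R_1\quad\text{for all }j\notin S .
\end{equation}
By saturation, $x=f(x)+z$ holds if and only if $x=f^\sigma(x_S)+z$. Since $z_S$ is arbitrary, $\id-f^\sigma_S$ is a bijection of $\R^S$. It is continuous and proper, and hence a homeomorphism. So $X^\sigma$ is well defined and has full support. Put $F^\sigma=f^\sigma\circ(\id-f^\sigma_S)^{-1}$. Under \eqref{eq:good} we have $F(z)=F^\sigma(z_S)$. Also, $\Gamma^\sigma(X^\sigma)=Z_S+F^\sigma(Z_S)$.

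For $\theta\in\R^d$, let $\Prob_\theta$ and $\E_\theta$ refer to the law of $Z$ reweighted by $\prod_je^{\theta_jZ_j}/M_j(\theta_j)$. This is again a product law. Define
\[
H(\theta)=\E_\theta\,e^{\theta\cdot F(Z)},\qquad H_\sigma(\theta)=\E_\theta\,e^{\theta\cdot F^\sigma(Z_S)} .
\]
Then
\begin{equation}\label{eq:mgf}
\E e^{\theta\cdot X}=H(\theta)\prod_{j=1}^dM_j(\theta_j),\qquad
\E e^{\theta\cdot\Gamma^\sigma(X^\sigma)}=H_\sigma(\theta)\prod_{j\in S}M_j(\theta_j).
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $\theta,v\in\R^d$ and $\sigma=\sign v$. Then $H(\theta+sv)/H_\sigma(\theta+sv)-1$ is negligible.
\end{lemma}

\begin{proof}
For $u,\lambda>0$,
\[
\frac{\E[e^{uZ_j};\,Z_j<R_1]}{M_j(u)}\le\frac{e^{-\lambda u}}{\Prob(Z_j>R_1+\lambda)} ,
\]
and the last denominator is positive by full support. The same bound holds for $-Z_j$. Hence \eqref{eq:good} fails with negligible probability under $\Prob_{\theta+sv}$. The integrands defining $H$ and $H_\sigma$ agree under \eqref{eq:good}, and both lie in $[e^{-Ks},e^{Ks}]$ for $s\ge1$.
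\end{proof}

\subsection{The Proof}

Pool the noise directions $b_l$ of the two models, merge parallel ones, and call the result $a_{d+1},\dots,a_{\bar d}$. The vectors $a_1,\dots,a_{\bar d}$ are nonzero and pairwise nonparallel. Equating the two cumulant generating functions of $Y$ gives
\begin{equation}\label{eq:cgf}
\sum_{j=1}^{\bar d}L_j(a_j\cdot t)+Q(t)=\log H'(A^\top t)-\log H(A^\top t),\qquad t\in\R^p .
\end{equation}
Here $Q$ is a quadratic form, and $L_j=\log M_j-\log M'_j$ for $j\le d$. For $j>d$, the function $L_j$ is the corresponding difference for the noise in direction $a_j$. Every $L_j$ is smooth. Since all noises are centered, $L_j$ and its first derivative vanish at $0$.

The hyperplanes $a_j^\perp$, $j\le\bar d$, cut $\R^p$ into open cones, which we call chambers. On a chamber, $\sigma=\sign(A^\top t)$ is constant and has no zeros. For such $\sigma$ put $\delta_\sigma=f'^\sigma-f^\sigma\in\R^d$.

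\paragraph{Step 1: each $L_j$ is asymptotically polynomial.}
Let $t_0$ lie in a chamber. By Lemma~\ref{lem:tilt}, for each fixed $t$ the right side of \eqref{eq:cgf} at $t+st_0$ equals $(t+st_0)\cdot A\delta_\sigma$ plus a negligible term.

Fix $j$. For each $l\ne j$, apply to \eqref{eq:cgf} a finite difference along a vector orthogonal to $a_l$. Then apply three more differences. This removes all $L_l$ with $l\ne j$, the form $Q$ and the linear term. The inner products $h_1,\dots,h_{\bar d+2}$ of the difference vectors with $a_j$ can be prescribed freely. Evaluating at $st_0$ shows that $\Delta_{h_1}\cdots\Delta_{h_{\bar d+2}}L_j(s\,a_j\cdot t_0)$ is negligible. The same holds for $-t_0$. By Lemma~\ref{lem:poly}, there are polynomials $P_j^\pm$ such that $(L_j-P_j^\pm)(\pm s)$ is negligible.

\paragraph{Step 2: crossing walls.}
On a chamber, let $\tau_j=\sign(a_j\cdot t)$. We claim that
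\begin{equation}\label{eq:chamber}
\sum_{j=1}^{\bar d}P_j^{\tau_j}(a_j\cdot t)+Q(t)=t\cdot A\delta_\sigma
\end{equation}
as polynomials in $t$. Indeed, the difference of the two sides tends to zero along every ray of the chamber, so it vanishes on an open set.

Subtract the identities \eqref{eq:chamber} for two chambers separated only by $a_j^\perp$. This gives $(P_j^+-P_j^-)(a_j\cdot t)=t\cdot A\delta$, where $\delta$ is the difference of the two vectors $\delta_\sigma$. If $j>d$, then $\delta=0$. If $j\le d$, then $A\delta$ is a multiple of $a_j$, and $\delta$ is supported on $\ch(j)\cup\ch'(j)$. This set has at most $2m$ elements and does not contain $j$. Since $A$ is $(2m+1)$-independent, again $\delta=0$. In both cases $P_j^+=P_j^-=:P_j$.

Any two chambers are joined by a sequence of such crossings. So $\delta_\sigma$ equals one vector $c$ on all chambers. Put $\eta_j=L_j-P_j$. Then \eqref{eq:cgf} and \eqref{eq:chamber} give
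\begin{equation}\label{eq:ratio}
H'(\theta)=H(\theta)\exp\Big(\theta\cdot c+\sum_{j=1}^{\bar d}\eta_j(a_j\cdot t)\Big),\qquad\theta=A^\top t .
\end{equation}

\paragraph{Step 3: from asymptotic to exact identities.}
Now let $t_0\in\R^p$ be arbitrary. Put $v=A^\top t_0$, $\sigma=\sign v$ and $J=\{j\le\bar d:a_j\cdot t_0=0\}$. Fix $t$, and evaluate \eqref{eq:ratio} at $t+st_0$. The terms $\eta_j$ with $j\notin J$ are negligible, and the others do not depend on $s$. The functions $H_\sigma$ and $H'_\sigma$ grow at most exponentially. By Lemma~\ref{lem:tilt},
\[
H'_\sigma(\theta+sv)-H_\sigma(\theta+sv)\exp\Big((\theta+sv)\cdot c+\sum_{j\in J}\eta_j(a_j\cdot t)\Big)
\]
is therefore negligible. Since $v_S=0$, the reweighted laws of $Z_S$ and $Z'_S$ do not depend on $s$. Since $F^\sigma$ and $F'^\sigma$ are bounded, the displayed function has the form in Lemma~\ref{lem:type}. Hence, for all $t$,
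\begin{equation}\label{eq:exact}
H'_\sigma(\theta)=H_\sigma(\theta)\exp\Big(\theta\cdot c+\sum_{j\in J}\eta_j(a_j\cdot t)\Big),\qquad\theta=A^\top t .
\end{equation}

\paragraph{Step 4: the remainders vanish.}
Choose $t_0$ with $J=\{j\}$. If $j>d$, then $\sigma$ is the sign vector of an adjacent chamber. So $H'_\sigma/H_\sigma=e^{\theta\cdot c}$, and \eqref{eq:exact} gives $\eta_j=0$. If $j\le d$, choose $t$ so that $\theta$ vanishes on $\ch(j)\cup\ch'(j)$ and $\theta_j$ takes any prescribed value. Outside this set the components of $f^\sigma$ and $f'^\sigma$ are constants, and they differ by the entries of $c$. Again $H'_\sigma(\theta)/H_\sigma(\theta)=e^{\theta\cdot c}$, so $\eta_j=0$.

Thus $L_j=P_j$ for all $j$. The gradient of \eqref{eq:chamber} at $t=0$ now gives $Ac=0$. Replace $f'$ by its shift $f'(x+c)-c$. This subtracts $c$ from $F'$ and from each $F'^\sigma$. Statement (i) follows, and \eqref{eq:exact} becomes $H'_\sigma(A^\top t)=H_\sigma(A^\top t)$. By \eqref{eq:mgf}, the two sides of \eqref{eq:virtual} have the same moment generating function. This proves (ii). \qed

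\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Shift the second model as in Proposition~\ref{prop:virtual}, and take $R$ large enough for both models. For a sign vector $\sigma$ with zero set $S$, let $T=\{j\in S:P_j\neq0\}$. Call $\sigma$ \emph{resolved} if $f^\sigma=f'^\sigma$ and this function does not depend on $x_T$. The \emph{facets} of $\sigma$ are the sign vectors obtained by replacing one zero with $\pm1$. A function on $\R^S$ is \emph{full} if it depends on every coordinate. In the next two lemmas we write $g=f^\sigma$, $g'=f'^\sigma$, $\Gamma=\Gamma^\sigma$ and $\Gamma'=\Gamma'^\sigma$.

\begin{lemma}\label{lem:full}
Suppose that $S\ne\emptyset$ and that all facets of $\sigma$ are resolved. If $g_l$ is not full, then it does not depend on $x_T$, nor on any coordinate on which $g'_l$ does not depend. If neither $g_l$ nor $g'_l$ is full, then $g_l=g'_l$. In particular, $g_S=g'_S$, and this function does not depend on $x_T$.
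\end{lemma}

\begin{proof}
If $g_l$ does not depend on $x_j$, then $g_l=g_l|_{x_j=R}=g'_l|_{x_j=R}$. This gives the first claim. If $g'_l$ is not full either, there is thus a coordinate on which neither function depends. They agree when that coordinate equals $R$, so they agree everywhere. For $l\in S$, neither $g_l$ nor $g'_l$ depends on $x_l$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $1\le|S|\le k$ and that all facets of $\sigma$ are resolved. Suppose that \eqref{eq:virtual} holds with $A$ replaced by some $(km+1)$-independent matrix $B$ with $d$ columns. Then $\sigma$ is resolved.
\end{lemma}

\begin{proof}
Let $n=|S|$, and let $\alpha,\alpha'$ be the numbers of full components of $g,g'$. If both are zero, Lemma~\ref{lem:full} finishes the proof. By symmetry we may assume $\alpha\ge\alpha'$ and $\alpha\ge1$.

\emph{Counting columns.} Let $N=S\cup\{l:g_l\text{ is not constant}\}$, and define $N'$ likewise. Each $j\in S$ has at most $m$ children, and the $\alpha$ full components are among them. Hence
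\[
|N|\le n+\alpha+n(m-\alpha)=nm+1-(n-1)(\alpha-1)\le km+1 .
\]
By Lemma~\ref{lem:full} with the models exchanged, $g'_l$ is full for every $l\in N'\setminus N$. If $\alpha'=0$, then $N'\subseteq N$. Otherwise the count above applies to $N'$. In both cases $|N'|\le km+1$. Furthermore, $|N\cup N'|\le n+2\alpha+n(m-\alpha)$. For $n=1$ this is at most $2m+1$. For $n\ge2$ it equals $nm+2-(n-2)(\alpha-1)$. Therefore
\begin{equation}\label{eq:count}
|N\cup N'|\le km+2 .
\end{equation}

Let $g^0=g(R,\dots,R)=g'(R,\dots,R)$. The maps $\Gamma$ and $\Gamma'$ take values in the affine spaces $E=g^0+\R^N$ and $E'=g^0+\R^{N'}$, respectively. The matrix $B$ is injective on each of these spaces. So $B\Gamma$ and $B\Gamma'$ are homeomorphisms from $\R^S$ onto closed sets.

\emph{Case $T=\emptyset$.} Since $g_S=g'_S$ and $Z_S\eqd Z'_S$, the vectors $X^\sigma$ and $X'^\sigma$ have a common law $\nu$. It has full support and a finite mean. By \eqref{eq:virtual}, the maps $B\Gamma$ and $B\Gamma'$ send $\nu$ to the same measure. Comparing supports shows that they have the same image. Thus $\psi=(B\Gamma')^{-1}\circ B\Gamma$ is a homeomorphism of $\R^S$ that preserves $\nu$, and
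\[
\Gamma'(\psi(x))-\Gamma(x)\in\ker B\cap\R^{N\cup N'} .
\]
It suffices to show that this difference is zero. Its coordinates in $S$ then give $\psi=\id$, and so $\Gamma=\Gamma'$.

Suppose that the subspace on the right is nontrivial. By \eqref{eq:count} and the assumption on $B$, we have $|N\cup N'|=km+2$, and the subspace is spanned by one vector $w$ with no zero entry on $N\cup N'$. Write the difference as $\gamma(x)w$. The function $\gamma$ is continuous, and any coordinate in $(N\cup N')\setminus S$ shows that it is bounded. Moreover,
\[
\psi(x)=x+\gamma(x)w_S .
\]
On each line parallel to $w_S$, the map $\psi$ is continuous and injective with bounded displacement, so it is increasing. Consequently $\gamma(x)$ and $\gamma(\psi(x))$ have the same sign. Put $\chi(x)=(w_S\cdot x)\sign\gamma(x)$. Since $\psi$ preserves $\nu$,
\[
0=\int(\chi\circ\psi-\chi)\,d\nu=|w_S|^2\int|\gamma|\,d\nu .
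\]
By continuity and full support, $\gamma=0$.

\emph{Case $T\ne\emptyset$.} Define the closed set
\[
\mathcal K=\Big\{\big(x,\ g_{S^c}(x_{S\setminus T},e)\big):\ x\in\R^S,\ e\in\{-R,R\}^T\Big\}.
\]
It is invariant under translation by $\R^T$. Since the facets are resolved, $g'$ defines the same set, so $\mathcal K\subseteq E\cap E'$. If $|x_j|\ge R$ for some $j\in S$, then $g(x)=g'(x)$, and this value does not depend on $x_{T\setminus\{j\}}$. Hence $\Gamma(x)$ and $\Gamma'(x)$ lie in $\mathcal K$ whenever $x\notin(-R,R)^S$. For $\theta=B^\top t$, put
\[
G(t)=\E\big[e^{\theta\cdot\Gamma(X^\sigma)};\ \Gamma(X^\sigma)\notin\mathcal K\big],
\]
and define $G'$ likewise. Both are Laplace transforms of nonnegative measures with bounded support.

Restrict the common law in \eqref{eq:virtual} to the complement of $B\mathcal K$. The invariance of $\mathcal K$ and the injectivity of $B$ on $E$ and on $E'$ give
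\[
G(t)\prod_{j\in T}M'_j(\theta_j)=G'(t)\prod_{j\in T}M_j(\theta_j).
\]
In particular, $G(0)=G'(0)$. If this number were positive, then
\[
\sum_{j\in T}P_j(\theta_j)=\log G(t)-\log G'(t)=O(1+|t|).
\]
Each $P_j$ with $j\in T$ is nonzero and vanishes at $0$ together with its first derivative, so its degree is at least two. The columns of $B$ indexed by $T$ are independent. We may thus send $t$ to infinity along a ray on which exactly one coordinate of $\theta_T$ is nonzero. This contradicts the bound.

So $G(0)=G'(0)=0$. By full support, $\Gamma(x)$ and $\Gamma'(x)$ lie in $\mathcal K$ for all $x$. For fixed $x_{S\setminus T}$, the continuous function $x_T\mapsto g_{S^c}(x)$ then takes finitely many values, so it is constant. The same holds for $g'$. The two functions agree at $x_T=(R,\dots,R)$, and hence everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:virtual} applies because $km+1\ge2m+1$. Let $\sigma=\sign(A^\top t)$ have at most $k$ zeros. The columns indexed by its zero set $S$ are independent. A small perturbation of $t$ can therefore give one coordinate in $S$ either sign while keeping the others zero. So all facets of $\sigma$ are reachable. By Proposition~\ref{prop:virtual}(i), every reachable sign vector without zeros is resolved. By Proposition~\ref{prop:virtual}(ii), Lemma~\ref{lem:step} with $B=A$, and induction, every reachable $\sigma$ with at most $k$ zeros is resolved.

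Fix a node $i$ and let $S=\pa(i)$. Since $A$ is $(k+1)$-independent, no column outside $S$ lies in the span of the columns in $S$. So some reachable $\sigma$ has zero set exactly $S$. For this $\sigma$, the function $f'^\sigma_i=f^\sigma_i$ depends on every coordinate in $S$. Thus $\pa(i)\subseteq\pa'(i)$, and by symmetry the two sets are equal. It follows that $f_i=f'_i$. Finally, $f_i^\sigma$ does not depend on $x_T$, so $T=\emptyset$. Hence $Z_j\eqd Z'_j$ for every $j\in\pa(i)$. Undoing the shift completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take a nonzero $w\in\ker A$ with $r\le km+1$ nonzero entries. Let $Z$ be standard Gaussian in both models.

\paragraph{Case $r\le2m$.}
Choose $j$ outside the support of $w$, which is possible since $d>2m$. Write $w=w^{(1)}-w^{(2)}$, where the two vectors have disjoint supports of size at most $m$. Let $\kappa\ne0$ be a smooth function of one variable with compact support. The mechanisms $f(x)=\kappa(x_j)w^{(1)}$ and $f'(x)=\kappa(x_j)w^{(2)}$ have different graphs and give the same $AX$.

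\paragraph{Case $r>2m$.}
Choose $i$ in the support of $w$. Split the other $r-1$ indices of the support into $n=\lceil(r-1)/m\rceil$ nonempty groups of size at most $m$. Then $2\le n\le k$. Choose a leader in each group, let $S$ be the set of leaders, and scale $w$ so that $|w_S|=1$. For each non-leader $l$ in the group of a leader $j$, put $f_l(x)=(w_l/w_j)\kappa(x_j)$. Here $\kappa$ is smooth, has compact support, and equals the identity on an interval $[-R_0,R_0]$ chosen below. Put $f_i(x)=-w_i\varphi(x_S)$, and set all other components to zero. For any smooth saturating $\varphi$, this is an acyclic model in $\cls(k,m)$.

Let $\tilde A$ have one column for each leader $j$, namely the sum of $(w_l/w_j)a_l$ over the whole group of $j$. Then $\tilde Aw_S=-w_ia_i$. The vector $AX$ is the sum of $AZ_{S^c}$ and a function of $Z_S$. On $[-R_0,R_0]^S$ this function is
\[
z\longmapsto\tilde A\big(z+\varphi(z)w_S\big).
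\]
We will construct $\varphi\ne\varphi'$ with three properties:
\begin{enumerate}
\item[(a)] $\varphi$ depends on only one coordinate;
\item[(b)] $\varphi=\varphi'$ outside a bounded set $\Omega$;
\item[(c)] the maps $z+\varphi(z)w_S$ and $z+\varphi'(z)w_S$ send the Gaussian measure restricted to $\Omega$ to the same measure.
\end{enumerate}
Choose $R_0$ so that $\Omega\subseteq[-R_0,R_0]^S$. By (b) and (c), the two models give the same law of $AX$. The difference $\varphi'-\varphi$ is nonzero and has bounded support, so it depends on all $n\ge2$ coordinates. By (a), the graphs differ.

Write $z=y+\tau w_S$ with $y\perp w_S$. Let $q=\Phi(\tau)$, where $\Phi$ is the standard normal distribution function. Under the Gaussian measure, $q$ is uniform and independent of $y$. The map $z\mapsto z+\varphi(z)w_S$ fixes $y$ and replaces $\tau$ by $u=\tau+\varphi(z)$.

Fix a leader $j$ and take $\varphi(z)=\varphi_0(z_j/w_j)$. Here $\varphi_0$ is smooth with compact support, and $\tau+\varphi_0(\tau)=\tau^2-1$ on $[-2,2]$. At $y=0$, the function $u$ vanishes at $\tau=-1$ and $\tau=1$, with slopes $-2$ and $2$. For $(y,u)$ in a small product neighborhood $V\times I$ of the origin, we therefore have two smooth inverse branches $q_1(y,u)$ and $q_2(y,u)$ with $\partial_uq_1<0<\partial_uq_2$. Let $\Omega$ be the union of the two disjoint patches that they parametrize. Given $y$, these patches contribute $\partial_uq_2-\partial_uq_1$ to the density of $u$.

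Let $\beta\ne0$ be smooth with compact support in $V\times I$, and replace both branches by $q_1+\beta$ and $q_2+\beta$. If $\beta$ is small enough in $C^1$, the new branches are still strictly monotone in $u$, with nonzero derivatives, and parametrize the same patches. Inverting them defines a smooth function $u'$ on $\Omega$ that equals $u$ near the boundary. Put $\varphi'=u'-\tau$ on $\Omega$ and $\varphi'=\varphi$ elsewhere. Then $\varphi'$ is smooth, saturating and different from $\varphi$. The contribution $\partial_uq_2-\partial_uq_1$ is unchanged, which proves (c). \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

We use the following standard fact. Let $\Psi:\R^n\to\R^d$ be Lipschitz, with $n<p$. Then for almost every $A$, no nonzero value of $\Psi$ lies in $\ker A$. Indeed, if $A\Psi(u)=0$ and $\Psi_l(u)\ne0$, then $a_l=-\sum_{j\ne l}a_j\Psi_j(u)/\Psi_l(u)$. With the other columns fixed, this confines $a_l$ to a locally Lipschitz image of an open subset of $\R^n$. That image is null in $\R^p$, and Fubini's theorem gives the claim.

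For each $\sigma$ with $|S|\le k$ and each index set $J$ with $|J|\le2m$, let
\[
E_{\sigma,J}=f^\sigma(\R^S)+\R^{S\cup J}.
\]
The difference set $E_{\sigma,J}-E_{\sigma,J}$ is a Lipschitz image of a space of dimension at most $3k+2m<p$. There are finitely many such sets, and they depend only on $f$. So almost every $A$ is $p$-independent and injective on every $E_{\sigma,J}$. Fix such a matrix. It is $(2m+1)$-independent and $(k+1)$-independent, so only the use of Lemma~\ref{lem:step} in the proof of Theorem~\ref{thm:main} needs to be changed.

In the induction step, let $J$ be the set of $l$ for which $g_l$ or $g'_l$ is full. Then $|J|\le2m$, and $g_l=g'_l$ for $l\notin J$ by Lemma~\ref{lem:full}. Both $\Gamma(X^\sigma)+\tilde Z'_T$ and $\Gamma'(X'^\sigma)+\tilde Z_T$ therefore take values in $E_{\sigma,J}$. This set is a countable union of compact sets, and $A$ is injective on it, so the inverse of $A$ on its image is Borel. Hence \eqref{eq:virtual} holds with $A$ replaced by the $d\times d$ identity matrix. Lemma~\ref{lem:step} applies with this choice of $B$, and the rest of the proof is unchanged.

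For the converse, take $Z$ standard Gaussian and $\varepsilon=0$. Suppose first that $p<m$. Let node $1$ have $m$ children, each with the same nonconstant smooth saturating mechanism $\kappa(x_1)$, and let all other mechanisms be zero. Every $A$ has a kernel vector $w$ that is supported on these children and has an entry equal to $-1$. The mechanism $f(x)+\kappa(x_1)w$ gives the same $Y$ and has fewer edges.

Suppose next that $p<k$. Let a set $S$ of $k$ roots have one common child, and let all other mechanisms be zero. Choose the child's mechanism $\varphi$ smooth, with compact support, and invariant under no nontrivial isometry of $\R^S$. Every $A$ has a nonzero kernel vector in $\R^S$. The orthogonal reflection $\varrho$ that reverses this vector preserves both $AZ_S$ and the law of $Z_S$. So $\varphi\circ\varrho$ gives the same law of $Y$. By the choice of $\varphi$, the resulting model is not a shift of the original one. \qed

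\section{Proof of Theorem~\ref{thm:tanh}}\label{app:tanh}

Setting the non-parent inputs of $f_i$ to zero and removing constant units, we may assume that each weight vector of $f_i$ is nonzero and supported on $\pa(i)$. Below, ``weight vector'' refers to either model. Let $V=A^\top\R^p$, so that $V^\perp=\ker A$. Write $D_l$ for the diagonal entries of $D$. The positive constants $K,\lambda,\delta$ do not depend on $s$ and may change from line to line.

\paragraph{Step 1: measurement noise and shift.}
The map $F=f\circ(\id-f)^{-1}$ is bounded. Gaussian reweighting gives
\[
\E e^{\theta\cdot X}=e^{\theta^\top D\theta/2}H(\theta),\qquad H(\theta)=\E e^{\theta\cdot F(Z+D\theta)},\qquad|\log H(\theta)|\le K|\theta| .
\]
The quadratic part of the cumulant generating function of $Y$ therefore determines the covariance of $\varepsilon$. Hence $AX\eqd AX'$, and $H=H'$ on $V$.

Call $v\in V$ \emph{regular} if $w\cdot Dv\ne0$ for every weight vector $w$. Each $w$ has at most $k$ nonzero entries, so $Dw\notin\ker A$, and $w$ excludes only a hyperplane of $V$. For regular $v$, there is a vector $f^v$ with $f(x+sDv)=f^v+O(e^{-\lambda s})$ uniformly for $|x|\le\delta s$. The vector $f^v$ is locally constant in $v$. Since $\Prob(|Z|>\delta s/2)\le Ke^{-\lambda s^2}$, we obtain $s^{-1}\log H(sv)\to v\cdot f^v$. Thus $f'^v-f^v$ is orthogonal to an open subset of $V$, and it lies in $\ker A$.

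Because $A$ is $2k$-independent, two weight vectors define the same hyperplane of $V$ only if they are parallel. Fix $j$ in the support of $w$. Crossing the hyperplane of $w$ changes $f'^v-f^v$ only on $\ch(j)\cup\ch'(j)$. The change lies in $\ker A$ and has at most $2m$ nonzero entries, so it is zero. After a shift, which preserves Assumption~\ref{as:tanh} and the weight vectors, we have $f'^v=f^v$ for all regular $v$. It remains to prove that $f_i=f'_i$ for each $i$.

\paragraph{Step 2: a local approximation.}
Let $C=C_0$ consist of $i$ and its parents and children in either graph. Let $C_{n+1}$ consist of $C_n$ and all children of its members in either graph. Then $|C_3|\le r$. Put $S=C_2$. Since $|S|+k\le r$, there is a $v\in V$ with $v_S=0$ such that $w\cdot Dv\ne0$ for every weight vector $w$ not supported in $S$.

The limit $g(x_S)=\lim_{s\to\infty}f(x+sDv)$ is a bounded contraction. The error is $O(e^{-\lambda s})$ uniformly for $|x|\le\delta s$. Each $g_l$ depends only on $x_{\pa(l)\cap S}$, and $g_i=f_i$. For $l\notin C_3$, the components $g_l$ and $g'_l$ are constants. They are equal, by Step~1 applied to a regular vector close to $v$.

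Let $X^\infty$ solve $X^\infty=g_S(X^\infty)+Z_S$. Since $(Dv)_S=0$ and $g$ is a contraction,
\begin{equation}\label{eq:approx}
F(Z+sDv)=g(X^\infty)+O(e^{-\lambda s})\qquad\text{when }|Z|\le\delta s .
\end{equation}
Put $h_s=\E e^{sv\cdot g(X^\infty)}\ge e^{-Ks}$. Let $\pi_s$ be the density of $X^\infty$ reweighted by $e^{sv\cdot g}/h_s$. Let $\rho_s$ be its marginal density on $\R^C$, with characteristic function $\hat\rho_s$.

Since $|C_3|\le r$, there is a linear map $\xi\mapsto\theta$ from $\R^C$ to $V$ with $\theta_C=\xi$ and $\theta_{C_3\setminus C}=0$. By Gaussian reweighting and \eqref{eq:approx}, uniformly for $|\xi|\le s$,
\begin{align*}
e^{-s^2v^\top Dv/2-\ii s\theta\cdot Dv}\,\E e^{(sv+\ii\theta)\cdot X}
&=\E e^{\ii\theta\cdot Z+(sv+\ii\theta)\cdot F(Z+sDv)}\\
&=h_s\Big(\hat\rho_s(\xi)\prod_{l\notin C_3}e^{\ii\theta_lg_l-D_l\theta_l^2/2}+O(e^{-\lambda s})\Big).
\end{align*}
The left side and the product are the same for both models. Taking $\xi=0$ gives $h'_s/h_s=1+O(e^{-\lambda s})$. The product has modulus at least $e^{-K|\xi|^2}$. After decreasing $\lambda$ and $\delta$, we conclude that $|\hat\rho_s(\xi)-\hat\rho'_s(\xi)|\le Ke^{-\lambda s}$ for $|\xi|\le\delta\sqrt s$.

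Let $\bar\rho_s$ be the convolution of $\rho_s$ with the centered Gaussian density of covariance $s^{-1/2}I$. Fourier inversion, split at $|\xi|=\delta\sqrt s$, gives
\begin{equation}\label{eq:close}
\sup|\bar\rho_s-\bar\rho'_s|\le Ke^{-\lambda\sqrt s}.
\end{equation}

\paragraph{Step 3: a lower bound on the density.}
The map $\id-g_S$ is bi-Lipschitz, so its Jacobian determinant lies almost everywhere between two positive constants. For a suitable version of the density, uniformly in $x$ and $s$,
\begin{equation}\label{eq:density}
\log\pi_s(x)=sv\cdot g(x)-\log h_s+\sum_{l\in S}\frac{x_lg_l(x)-x_l^2/2}{D_l}+O(1).
\end{equation}
The term $sv\cdot g(x)$ does not depend on $x_{C_1}$, because $v$ vanishes on all children of $C_1$. We make three successive estimates.

First, the reweighting factor is at most $e^{Ks}$, and $X^\infty$ has Gaussian tails. So $|x|\le K_1\sqrt s$ with $\pi_s$-probability at least $3/4$, for a suitable $K_1$.

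Second, condition on $x_{S\setminus C_1}$ with $|x_{S\setminus C_1}|\le K_1\sqrt s$. By \eqref{eq:density}, the conditional density of $x_{C_1}$ is within a factor $\exp(K\sqrt s+K|x_{C_1}|)$ of the density of $Z_{C_1}$. For a suitable $K_2$, we thus have $|x_{C_1}|\le K_2s^{1/4}$ with conditional probability at least $3/4$. The unconditional probability is at least $1/2$.

Third, condition on $x_{S\setminus C}$ with $|x_{C_1\setminus C}|\le K_2s^{1/4}$. Only the summands with $l\in C_1$ in \eqref{eq:density} involve $x_C$. So the conditional density of $x_C$ is within a factor $\exp(Ks^{1/4}+K|x_C|)$ of the density of $Z_C$.

It follows that on each bounded set, $\rho_s$ and $\bar\rho_s$ are at least $e^{-Ks^{1/4}}$ for large $s$. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:one}
\bar\rho'_s/\bar\rho_s\to1\quad\text{pointwise on }\R^C .
\end{equation}

\paragraph{Step 4: reading off the mechanism.}
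Write a point of $\R^C$ as $(u,y)$ with $u=x_i$, and put $\ell(u,y)=(uf_i(y)-u^2/2)/D_i$. Apart from the bounded error, only the summands of $i$ and its children in \eqref{eq:density} depend on $u$. These children lie in $C$, so their terms $x_lg_l(x)$ are $O(|y|)$. Integrating out $x_{S\setminus C}$ gives
\[
\Big|\log\frac{\rho_s(u,y)}{\rho_s(0,y)}-\ell(u,y)\Big|\le K(1+|y|),
\]
with $K$ independent of $u$, $y$ and $s$.

Fix $(u,y)$. Choose $\eta\in(0,1]$ so that $\ell$ varies by at most $1$ on each of the $\eta$-balls around $(u,y)$ and $(0,y)$. For $|\zeta|\le\eta$, the ratio of the values of $\rho_s$ at $(u,y)+\zeta$ and $(0,y)+\zeta$ is then $\exp(\ell(u,y)+O(1+|y|))$. In the convolution defining $\bar\rho_s$, the displacements with $|\zeta|>\eta$ contribute $O(e^{-\eta^2\sqrt s/4})$. By Step~3 this is $o(\bar\rho_s)$ at both points. Hence
\[
\limsup_{s\to\infty}\Big|\log\frac{\bar\rho_s(u,y)}{\bar\rho_s(0,y)}-\ell(u,y)\Big|\le K(1+|y|),
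\]
where $K$ still does not depend on $u$ or $y$. The same holds for the second model. By \eqref{eq:one},
\[
|u|\,|f_i(y)-f'_i(y)|\le K(1+|y|)\qquad\text{for all }u\in\R .
\]
Letting $u\to\infty$ gives $f_i(y)=f'_i(y)$. \qed

\end{document}
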